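# Learning product sets with interdependent fields: a sharp threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— Vernaza, Guttendorf, Wagner and Koopman identify a product set of fault-triggering inputs from one such input. With $N$ fields, $k$ of them relevant, and a fixed dictionary of values, they use $O(k\log N)$ queries. We determine how much pairwise dependence between fields this guarantee can tolerate. Suppose that each field-value assignment conflicts with at most $D$ others, and that each field involved in a conflict admits at least $\ell$ values. If $\ell\le 2D$, every randomized learner needs $2^{\Omega(k)}$ queries in the worst case. If $\ell\ge 2D+1$, the randomized query complexity for a fixed dictionary is $\Theta(k\log N)$, and our upper bound grows only polynomially with the dictionary size. The learner always returns a set of precision one, which is exactly the target with probability at least $2/3$. Only queries are counted: we do not give a polynomial-time implementation.**

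## I. Introduction

One failing input says little about a bug in an interface with a thousand fields. Hierarchical Product Set Learning (HPSL) [1] turns such a *seed* into a readable rule by querying the system under test. If the fault-triggering inputs form a Cartesian product with $k$ relevant fields out of $N$, each with $q$ possible values, HPSL finds that product in $O(kq\log N)$ queries.

The product assumption fails when fields interact. For instance, a fault might require the commanded gear to differ from the reported gear. The authors of [1] point out that an inequality between two fields lies outside their model, and they propose finding interdependent fields automatically as future work. We ask how far this can be done at the same cost.

We model dependence by *conflicts*: pairs of field-value assignments that together prevent the fault. Each assignment has at most $D$ conflicts, and each field involved in a conflict admits at least $\ell$ values. Other fields may admit any number of values, so all product sets with $k$ relevant fields are included. The gear example has $D=1$.

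Our key idea is to examine the learner's current hypothesis for fields that cannot be moved. If there are such fields, a counting argument gives a random mutation that is likely to teach the learner something. If there are none, the hypothesis carries a distribution spread widely enough to avoid the unknown conflicts of any given assignment. Both steps work when $\ell>2D$.

We make three contributions. Write
$$B=k\log N+kqD\log(kq/D),\qquad \lambda=\frac{\ell}{\ell-2D}.$$
First, for $\ell\le 2D$ and $k\ge4$, we construct targets that require $(2^{k-1}-k-1)/3$ queries (Theorem 3). If also $q\ge2D$, then merely attaining constant precision and constant recall takes $2^{\Omega(k)}$ queries. Second, for $\ell\ge2D+1$, we give a randomized learner that uses $O(\lambda^2B+\lambda q^2\log(Nq))$ queries and unrestricted computation (Theorem 2). Here $\lambda\le2D+1$. Third, we show that $\Omega(B+q^2)$ queries are necessary in that range (Theorem 4).

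The last two bounds agree up to a constant factor when $q$ is fixed, and also when $\lambda$ is bounded and $q^2\le k$. Whenever $\lambda$ is bounded, they agree up to a factor $O(\log(Nq))$.

## II. Method

Inputs are vectors in $\mathcal X^N$, where $|\mathcal X|=q\ge2$. The set of fault-triggering, or *positive*, inputs is $\tau$. The learner receives a seed $s\in\tau$ and may ask a deterministic oracle whether any input is positive. It knows the integers $2\le k\le N$, $D\ge1$ and $1\le\ell\le q$. Query counts are worst-case, and a learner must succeed with probability at least $2/3$ for every target and seed. Logarithms are to base two.

A *literal* is a field-value pair. We identify an input with its set of $N$ literals. For a literal $v$, the input $z^v$ is obtained from $z$ by substituting $v$ in its field, and $z^{uv}=(z^u)^v$. Two inputs are *adjacent* if they differ in exactly one field. Components of a set of inputs refer to this adjacency. A *pair* always consists of two literals from different fields.

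### A. Product sets with conflicts

A *description* consists of sets $\tau_1,\dots,\tau_N\subseteq\mathcal X$ and a graph $G$. The literal $(f,x)$ is *allowed* if $x\in\tau_f$. The edges of $G$, called *conflicts*, are pairs of allowed literals. The described set is
$$\tau=\Big\{z\in\prod_f\tau_f : z\text{ contains no conflict}\Big\}.$$
A field is *coupled* if one of its literals lies in a conflict. It is *relevant* if it is coupled or $\tau_f\ne\mathcal X$. We require that:

- at most $k$ fields are relevant;
- each literal lies in at most $D$ conflicts;
- each coupled field has $|\tau_f|\ge\ell$.

The learner is not told which fields are relevant or coupled. Until Section V we assume $\ell\ge2D+1$ and put $a=\ell/2$ and $\sigma=\ell-2D$. Thus
$$1-D/a=\sigma/\ell=1/\lambda. \tag{1}$$

### B. What the learner records

A literal or pair is *seen* once it has occurred in the seed or in a positive query. Let $L_f$ be the set of seen literals of field $f$.

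The learner keeps a set $E\subseteq G$ of confirmed conflicts, initially empty. We write $\Gamma(v)$ for the set of neighbors of $v$ in $E$. A pair of seen literals is *open* if the pair is neither seen nor in $E$.

The learner also *marks* fields that it knows to have at least $\ell$ allowed values. An unmarked field with $|L_f|\le a$ is *thin*.

Let $V$ be the set of descriptions consistent with the seed and all answers so far. The *hypothesis* $h$ is the set of inputs that are positive under more than half of $V$. In particular, $s\in h$. A *mistake* is an answer that disagrees with $h$. As in the halving algorithm [2], a mistake removes at least half of $V$.

The learner begins with a preprocessing step. Set $J=\emptyset$. For each $x\in\mathcal X$ in turn, query the input that agrees with $s$ on $J$ and equals $x$ elsewhere. If it is negative, binary search along a field-by-field path from $s$ to this input finds two adjacent inputs with different answers. The field in which they differ is relevant. Add it to $J$ and try $x$ again.

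Preprocessing uses at most $q+k(1+\lceil\log N\rceil)$ queries. Afterwards every literal of a field outside $J$ is seen, so **at most $kq$ literals are unseen**.

### C. Traps

For a set $F$ of literals, let $h-F=\{z\in h:z\cap F=\emptyset\}$. A *trap* is a triple $(C,F,R)$ such that:

- $F$ and $R$ are sets of literals of marked fields;
- $C$ is a component of $h-F$, and every member of $C$ contains $R$;
- $|F|+|R|\le a|R|$.

Informally, forbidding the few literals in $F$ freezes the fields of $R$. Any component of $h$ gives a trap with $F=R=\emptyset$.

A *probing distribution* for a trap is a distribution on $C$ with two properties. Every thin field always has its seed value. In all other fields, every literal outside $R$ has probability at most $1/a$.

For each field $f$ of $R$, choose $M_f\subseteq L_f$ of size $\min(\ell,|L_f|)$. Let $M$ be the union of these sets, so that $|M|\le\ell|R|$.

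### D. Identifying the target with queries

After preprocessing, the learner repeats Algorithm 1 for a number of rounds fixed in the proof of Theorem 2. Before each round it marks every field with $|L_f|\ge\ell$. All choices within a round use the records as they stood at its start.

> **Algorithm 1: One round**
>
> 1. If some $z\in h$ and some seen literal $v$ of an unmarked field satisfy $z^v\notin h$: query $z$ and $z^v$, mark the field of $v$ if there is no mistake, and end the round.
> 2. If some input $y$ and some pair $\{u,v\}\notin E$ satisfy $y^u,y^v\in h$ and $y^{uv}\notin h$: query these three inputs, add $\{u,v\}$ to $E$ if there is no mistake, and end the round.
> 3. Take a trap $(C,F,R)$ with $|R|$ maximum. Independently draw $z$ from a probing distribution, $u$ uniformly from $M$, and $v$ uniformly from the unseen literals. Query $z$, $z^u$ and $z^v$. Omit any query that requires drawing from an empty set.
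> 4. Look for a seen literal $v$ and a distribution on $\{y\in h-\Gamma(v):y^v\notin h\}$ under which every literal of a marked field has probability at most $1/(a-|\Gamma(v)|)$. If they exist, draw $y$ and query $y$ and $y^v$.
> 5. Query a member of $h$ that contains the most open pairs.

A round makes at most six queries. Lemma 2 shows that step 3 is well defined. The final output $\hat\tau$ is described by allowing the seen literals and declaring every unseen pair of them a conflict.

## III. Discussion

*1) Local mutation is not enough:* Let $D\ge2$, allow all literals, and arrange the relevant fields in a complete tree of depth $t$ with $(q-1)D$ children per internal node. Give each non-seed literal of an internal field its own $D$ children, and let it conflict with their seed literals. No literal has more than $D$ conflicts. Yet any positive input that changes the root also changes at least $D^t$ leaves. So a learner may have to move far from the seed even when $\ell$ is much larger than $2D$.

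*2) Reliability:* An unsuccessful run can omit positive inputs, but it never includes a negative one. Pooling the positive examples from $r$ independent runs lowers the failure probability to $3^{-r}$.

*3) Limitations:* Computing $h$, the traps and the distributions may take exponential time. The threshold is a worst-case statement about pairwise conflicts, and special families can be easy below it. The results are theoretical, and we report no experiments.

## IV. Analysis

We start with correctness. Let $m$ be the number of allowed literals that are unseen. Let $P$ be the number of pairs of allowed literals that are neither seen nor in $E$. These quantities refer to the true description and are used only in the analysis.

**Theorem 1:** At all times, $E\subseteq G$, every marked field has at least $\ell$ allowed values, and $\hat\tau\subseteq\tau$. If $P=0$, then $\hat\tau=\tau$.

*Proof:* If step 1 makes no mistake, then $z$ is positive, $v$ is allowed and $z^v$ is negative. Hence $v$ lies in a conflict, and its field has at least $\ell$ allowed values. Fields marked between rounds have at least $\ell$ seen values.

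If step 2 makes no mistake, then $y^u$ and $y^v$ are positive. Together they contain every literal of $y^{uv}$, and every pair of $y^{uv}$ other than $\{u,v\}$ lies in one of them. Since $y^{uv}$ is negative, $\{u,v\}\in G$.

Seen literals are allowed and seen pairs are not conflicts, so $\hat\tau\subseteq\tau$. Now let $P=0$. Every allowed literal belongs to a pair of allowed literals, because $N\ge2$. That pair is seen or in $E$, and in both cases its literals are seen. So the seen literals are exactly the allowed ones, and every unseen pair of them is a true conflict. ■

We next bound the number of queries.

**Theorem 2:** Let $\ell\ge2D+1$. With $O(\lambda^2B+\lambda q^2\log(Nq))$ queries, the learner returns $\hat\tau=\tau$ with probability at least $2/3$.

The proof uses five lemmas and two published results. An *independent transversal* of a vertex-partitioned graph is an independent set with one vertex in each part. Suppose that the graph has maximum degree at most $D$, and that $\ell\ge2D+1$.

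**Fact A** (Buys, Kang and Ozeki [4, Theorem 1.2])**:** If all parts have size at least $\ell$, then any two independent transversals are joined by a sequence of independent transversals, consecutive ones differing in one part.

**Fact B** (Aharoni, Berger and Ziv [5]; see also [6, Theorem 5])**:** If all parts have size $\ell$, then for any real vertex weights, some independent transversal has at least $1/\ell$ of the total weight. Hence, by the minimax theorem, there is a distribution on independent transversals under which each vertex has probability at most $1/\ell$.

The first lemma says that any set of inputs either carries a well-spread distribution or can be frozen cheaply.

**Lemma 1:** Let $C$ be a nonempty set of inputs, $U$ a set of literals, and $b>0$. At least one of the following holds.

(i) Some distribution on $C$ gives every literal of $U$ probability at most $1/b$.

(ii) There are disjoint $F',R'\subseteq U$ with $|F'|+|R'|<b|R'|$ such that some member of $C$ avoids $F'$, and every such member contains $R'$.

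*Proof:* Suppose that (i) fails. By the minimax theorem, there are nonnegative weights on $U$ with sum one such that every $z\in C$ has weight greater than $1/b$. List $U$ as $u_1,\dots,u_n$ with weights $c_1\ge\dots\ge c_n$. Put $c_{n+1}=0$ and $U_j=\{u_1,\dots,u_j\}$. Choose $z^*\in C$ whose indicator vector on this list is lexicographically smallest. Then
$$\sum_{j=1}^n(c_j-c_{j+1})\big(b\,|z^*\cap U_j|-j\big)=b\sum_{u_i\in z^*}c_i-1>0.$$
Hence $j<b\,|z^*\cap U_j|$ for some $j$. Set $R'=U_j\cap z^*$ and $F'=U_j\setminus z^*$, so that $z^*$ avoids $F'$. If $z\in C$ avoids $F'$, then $z\cap U_j\subseteq R'$. A proper inclusion would make $z$ lexicographically smaller than $z^*$. ■

Call a round *regular* if it reaches step 3. In a regular round, $(C,F,R)$ denotes the trap chosen there.

**Lemma 2:** In a regular round, a probing distribution exists.

*Proof:* Apply Lemma 1 to $C$ with $b=a$, taking $U$ to be the literals of marked fields that are not in $R$. Suppose that (ii) holds. Let $C'$ be a component of $h-(F\cup F')$ that meets $C$. Then $C'\subseteq C$, and $(C',F\cup F',R\cup R')$ is a trap. Since $R'$ is nonempty, this contradicts the maximality of $|R|$.

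So (i) holds. Draw from that distribution, reset each thin field to its seed value, and redraw each other unmarked field uniformly from $L_f$. The latter fields have $|L_f|>a$. Because step 1 did not apply, each change keeps the input in $h$. No change introduces a literal of $F$, so the input stays in $C$. ■

The next lemma is the main use of the inequality $\ell>2D$.

**Lemma 3:** In a regular round with $R\ne\emptyset$ or $m>0$, at least one of the following holds.

(a) Step 3 makes a mistake with probability at least $1/(8\lambda^2)$.

(b) We have $m>0$, and step 3 decreases $m$ with probability at least $m/(4\lambda^2kq)$.

*Proof:* The sampled input $z$ lies in $h$. If $\Pr[z\notin\tau]\ge1/(2\lambda)$, then (a) holds, so assume otherwise.

Let $Q$ consist of $R$ and the seed literals of the thin coupled fields, and put $n=|Q|$. These literals lie in $n$ distinct fields, each with at least $\ell$ allowed values. Call a literal *free* if it is allowed and conflicts with no member of $Q$.

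Let $w$ be free. A literal that conflicts with $w$ is outside $Q$. It occurs in $z$ with probability zero if its field is thin, and with probability at most $1/a$ otherwise. By (1), $z$ contains no such literal with probability at least $1/\lambda$. If $z$ is also positive, then so is $z^w$. Therefore
$$\Pr[z^w\in\tau]\ge\frac1{2\lambda}\qquad\text{for every free }w. \tag{2}$$

Select $\ell$ allowed literals in each field of $Q$, including all of $M_f$ when $f$ is a field of $R$. From these $\ell n$ literals, discard:

- those in $F\cup R$, of which there are at most $a|R|$;
- the seen literals of thin fields, of which there are at most $a(n-|R|)$;
- those that conflict with a member of $Q$, of which there are at most $Dn$.

At least $(\ell-a-D)n=\sigma n/2$ literals remain. All of them are free, and each is either unseen or in $M\setminus(F\cup R)$.

Suppose first that $n>0$ and that at least $\sigma n/4$ of them lie in $M\setminus(F\cup R)$. The sampled literal $u$ is one of these with probability at least $\sigma n/(4\ell|R|)\ge1/(4\lambda)$. For such a $u$ we have $z^u\notin h$. Otherwise $z^u$ would be a neighbor of $z$ in $h-F$, and hence a member of $C$ lacking a literal of $R$. Since $u$ and $z$ are independent, (2) gives (a).

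In the remaining case, the number $g$ of free unseen literals is at least $\sigma n/4$. Then $m>0$: if $n>0$ this follows from $g>0$, and if $n=0$ it follows from the hypothesis. At most $Dn$ allowed literals are not free, so
$$m\le g+Dn\le(1+4D/\sigma)\,g\le2\lambda g.$$
Thus the sampled literal $v$ is free with probability at least $m/(2\lambda kq)$. Since $v$ and $z$ are independent, (2) gives (b). ■

It remains to treat rounds with $R=\emptyset$ and $m=0$. When $m=0$, every coupled field is marked, and there are exactly $P$ open pairs. Let $I$ be the set of inputs in $\prod_f\tau_f$ that contain no edge of $E$.

**Lemma 4:** In a regular round with $R=\emptyset$ and $m=0$, either step 4 makes a mistake with probability at least $1/\lambda$, or $I\subseteq h$.

*Proof:* Suppose that step 4 finds a literal $v$ and a distribution. Put $d=|\Gamma(v)|\le D$. The sampled $y$ avoids $\Gamma(v)$. At most $D-d$ other literals conflict with $v$, and they lie in marked fields. So $y$ contains one of them with probability at most $(D-d)/(a-d)\le D/a$. If it contains none, then $y\notin\tau$ or $y^v\in\tau$. Either is a mistake, so (1) gives the first alternative.

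Now suppose that step 4 finds nothing. We claim that
$$z^v\in h\quad\text{for every allowed }v\text{ and every }z\in h-\Gamma(v). \tag{3}$$
Assume that $z$ and $v$ violate (3). Put $d=|\Gamma(v)|$, and let $C_0$ be the component of $z$ in $h-\Gamma(v)$.

We first show that $y^v\notin h$ for all $y\in C_0$. If not, there are adjacent $y,y'\in C_0$ with $y^v\in h$ and $(y')^v\notin h$. They must differ outside the field of $v$, so $y'=y^u$ for some pair $\{u,v\}$. Because step 2 did not apply, $\{u,v\}\in E$. But then $y'$ meets $\Gamma(v)$, a contradiction.

Apply Lemma 1 to $C_0$ with $b=a-d>0$, taking $U$ to be all literals of marked fields. Alternative (i) would supply a distribution for step 4, so (ii) holds. Let $C'$ be a component of $h-(\Gamma(v)\cup F')$ that meets $C_0$. Then $C'\subseteq C_0$, so all its members contain the nonempty set $R'$. Also,
$$|\Gamma(v)\cup F'|+|R'|<d+(a-d)|R'|\le a|R'|.$$
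The literals of $\Gamma(v)$ lie in marked fields, so $(C',\Gamma(v)\cup F',R')$ is a trap. This contradicts the maximality of $R=\emptyset$ and proves (3).

By (3), every member of $I$ adjacent to a member of $h\cap I$ lies in $h$. The set $I$ is connected, because Fact A applies to the marked fields and the other fields meet no edge of $E$. Since $s\in h\cap I$, we conclude that $I\subseteq h$. ■

**Lemma 5:** If $m=0$, some member of $I$ contains at least $P/(8\lambda q^2)$ open pairs.

*Proof:* Keep $\ell$ allowed literals in each marked field, apply Fact B to the graph that $E$ induces on them, and use seed values in the other fields. This gives a random $z\in I$ in which each endpoint of an edge of $E$ has probability at most $1/\ell$.

Independently, let each field propose a uniformly random literal with probability $1/2$, and nothing otherwise. Accept a proposal if it is allowed and has no $E$-neighbor in $z$ or among the proposals. Substituting all accepted literals into $z$ gives an input $z'\in I$.

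Fix an open pair $\{u,v\}$. With probability at least $1-2D/\ell=1/\lambda$, the input $z$ avoids $\Gamma(u)\cup\Gamma(v)$. Both $u$ and $v$ are proposed with probability $1/(4q^2)$. Given that they are, no member of $\Gamma(u)\cup\Gamma(v)$ is proposed with probability at least $1-2D/(2q)\ge1/2$. So $z'$ contains the pair with probability at least $1/(8\lambda q^2)$. Summing over the open pairs proves the lemma. ■

*Proof of Theorem 2:* Let $H_j=\sum_{i=1}^j1/i$, with $H_0=0$. Let $W$ be the number of unmarked coupled fields. Define
$$\Psi=8\lambda^2\log|V|+4\lambda^2kq\,H_m+8\lambda q^2H_P+W+|G\setminus E|.$$
Each term is nonnegative and never increases. A mistake decreases $\Psi$ by at least $8\lambda^2$. We check that any round beginning with $P>0$ decreases $\Psi$ by at least one in expectation, conditional on the past.

- If the round is not regular, it makes a mistake or decreases $W+|G\setminus E|$.
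- If it is regular and $R\ne\emptyset$ or $m>0$, Lemma 3 applies. In case (a), the first term has expected decrease at least one. In case (b), so does the second, because a decrease in $m$ lowers $H_m$ by at least $1/m$.
- Otherwise Lemma 4 applies. Its first alternative gives an expected decrease of at least $8\lambda$. In its second alternative, Lemma 5 shows that the query of step 5 contains at least $P/(8\lambda q^2)$ open pairs. A negative answer is a mistake. A positive answer lowers $H_P$ by at least $1/(8\lambda q^2)$.

A description is determined by $k$ fields that include the relevant ones, their allowed values, and at most $D$ neighbors for each of their $kq$ literals. Hence
$$|V|\le N^k\,2^{kq}\,(ekq/D)^{kqD}.$$
After preprocessing we also have $m\le kq$, $P\le(Nq)^2$, $W\le k$ and $|G|\le kqD$. Substituting these bounds into $\Psi$ gives a number $\Psi_0$ that depends only on the parameters. Since $\log(kq)=O(D\log(kq/D))$,
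$$\Psi_0=O\big(\lambda^2B+\lambda q^2\log(Nq)\big).$$

Run $\lceil3\Psi_0\rceil$ rounds. The expected number of rounds that begin with $P>0$ is at most $\Psi_0$. If $P>0$ at the end, then every round began that way, and by Markov's inequality this has probability at most $1/3$. Otherwise Theorem 1 gives $\hat\tau=\tau$. The cost of preprocessing is within the stated bound. ■

## V. Related work

HPSL [1] treats the case without conflicts. Caulfield and Seshia [7] learn cross products of general concept classes from membership queries and one positive example, when the division into factors is given.

With conflicts, $\tau$ is the solution set of a binary constraint network. Learning general networks is known to require exponentially many membership queries, and Bessiere et al. [8] avoid this by querying partial assignments. A system under test accepts only complete inputs. In combinatorial testing, Martínez et al. [9] locate pairwise interactions efficiently when each field has a known *safe value*, one that takes part in no interaction. Safe values in effect let the tester leave fields blank. Angluin and Chen [10] learn a hidden graph with logarithmically many queries per edge, using queries on arbitrary vertex subsets. In our model, every literal of every relevant field may lie in a conflict, and no field can be left out. Blanca et al. [11] study degree thresholds for learning graphs from their colorings, but their learner receives independent random solutions, whereas ours receives one arbitrary solution.

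The number $2D$ comes from the theory of independent transversals. Haxell [3] proved that parts of size $2D$ guarantee one. Facts A and B are the reconfiguration and weighted versions of her theorem. Our lexicographic choice in Lemma 1 and the count in Lemma 3 adapt her argument. The closest earlier statement is [4, Lemma 2.3], which moves a transversal of a known graph away from a known small set. The cyclic arrangement of complete bipartite graphs used below is also known as an obstruction to reconfiguration [4, Lemma 2.1]; see also [12]. Recent work studies efficient reconfiguration and reconfiguration diameter [13], [14].

These results on transversals concern a graph that is given. Our contribution is to carry out the argument inside an arbitrary hypothesis set, with the graph hidden, and to obtain matching query bounds. We know of no earlier determination of this learning threshold.

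## VI. Hard instances

We first show that the condition $\ell\ge2D+1$ cannot be weakened.

**Theorem 3:** Let $\ell\le2D$ and $k\ge4$. The following hold even if the learner is told the relevant fields and all the sets $\tau_f$.

(a) Identifying $\tau$ requires at least $(2^{k-1}-k-1)/3$ queries.

(b) Suppose that $q\ge2D$, and let $r,t\ge2$ be integers with $rt\le k$. For any learner making $T$ queries, there is a target on which its output $\hat\tau$ has both precision $|\hat\tau\cap\tau|/|\hat\tau|$ and recall $|\hat\tau\cap\tau|/|\tau|$ at least $2^{2-r}$ with probability at most $(T+2^r)2^r/r^t$.

Taking $r$ constant and $t=\lfloor k/r\rfloor$ in (b) shows that any fixed positive precision and recall require $2^{\Omega(k)}$ queries.

*Proof:* Choose disjoint nonempty sets $X_0,X_1\subseteq\mathcal X$, each of size at most $D$, with $|X_0|+|X_1|=\min(q,2D)\ge\ell$. Each relevant field allows $X_0\cup X_1$. Its *bit* is $i$ when its value lies in $X_i$. Fix a seed with all bits zero.

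Partition the relevant fields into groups of size at least two, and arrange each group in a directed cycle. Whenever $f'$ follows $f$, let $(f,x)$ conflict with $(f',x')$ for all $x\in X_1$ and $x'\in X_0$. Each literal lies in at most $D$ conflicts. The conflicts say that a bit equal to one forces the next bit to be one. So an input with allowed values is positive exactly when its bits are constant on each group.

Let $\tau^0$ be the target with a single group. It is contained in the target for every other partition.

(a) Use $k$ relevant fields. There are $K=2^{k-1}-k-1$ partitions into two groups of size at least two. The sets $\tau\setminus\tau^0$ for these partitions are nonempty and pairwise disjoint, because a nonconstant bit pattern determines the partition. Run a learner with $T$ queries on $\tau^0$. For one of the $K$ targets $\tau$, it queries a point of $\tau\setminus\tau^0$ with probability at most $T/K$. Outside this event, its runs on $\tau$ and $\tau^0$ coincide. Success probability $2/3$ on both therefore requires $T/K\ge1/3$.

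(b) Use $rt$ relevant fields and a uniformly random partition into $r$ groups of size $t$. A fixed input outside $\tau^0$ can be positive only if it has $jt$ bits equal to one, for some $1\le j<r$. Its probability of being positive is then at most
$$\binom rj\Big/\binom{rt}{jt}\le 2^r\Big/\binom{rt}{t}\le 2^r/r^t=:p.$$
Fix the learner's random choices, and let $\hat\tau$ be its output on $\tau^0$. Its run on the random target differs from this run with probability at most $Tp$.

Here $|X_0|=|X_1|$, so $|\tau^0|=2^{1-r}|\tau|$. If $\hat\tau$ has the stated recall, at least half of $\hat\tau\cap\tau$ lies outside $\tau^0$. If it also has the stated precision, then $|(\hat\tau\cap\tau)\setminus\tau^0|\ge2^{1-r}|\hat\tau|>0$. The left side has expectation at most $p|\hat\tau|$, so this event has probability at most $2^{r-1}p$. Adding the two probabilities and averaging over the learner's choices proves (b). ■

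We now bound the cost above the threshold.

**Theorem 4:** If $\ell\ge2D+1$, identifying $\tau$ requires $\Omega(B+q^2)$ queries.

*Proof:* Write $\mathcal X=\{0,\dots,q-1\}$. Take the all-zero seed, allow all literals, and place conflicts only between nonzero literals. Distinct graphs then give distinct targets, as inputs with two nonzero fields show. A learner that makes $T$ queries and succeeds with probability $2/3$ on each of $K$ targets must satisfy $2^T\ge2K/3$. Put $j=\lfloor k/2\rfloor$.

Take two disjoint sets of $j$ fields. Among the nonzero literals of each set, choose $D$ disjoint groups of size $t=\lfloor j(q-1)/D\rfloor$. Since $q-1\ge2D$, we have $t\ge2$ and $t=\Theta(kq/D)$. Join each group on one side to each group on the other by an arbitrary perfect matching. This gives $(t!)^{D^2}$ targets, so $T=\Omega(kqD\log(kq/D))$.

Next, match the first $j$ fields to distinct fields among the other $N-j$, and let the literals with value $1$ conflict along the matching. This gives $(N-j)!/(N-2j)!\ge(N/(2e))^j$ targets. Hence $T=\Omega(k\log N)$ for $N\ge30$. For smaller $N$, the previous bound already implies this.

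Finally, consider the $(q-1)^2$ targets with a single conflict between the first two fields. A query distinguishes at most one of them from the conflict-free target. The argument of Theorem 3(a) gives $T\ge(q-1)^2/3$. ■

## VII. Conclusions

For a fixed dictionary, a randomized learner can retain the $O(k\log N)$ query bound of HPSL in the presence of unknown pairwise conflicts, provided that each coupled field admits at least $2D+1$ values. With one value fewer, the worst-case cost is exponential in $k$.

We have not determined whether the factor $\lambda^2$ is needed when $D$ is large and $\ell$ is close to $2D$. It also remains to decide whether the same query bound can be achieved in polynomial time, and whether it extends to conflicts among three or more fields.
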